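\documentclass[1p,number]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{proofend}{End of the proof of Theorem \ref{thm:main}}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sgn}{\mathrm{sgn}}
\renewcommand{\Pr}{\mathbb P}

\begin{document}

\title{Which Markov-modulated barriers can be told apart by the stationary content of a reflected Brownian motion?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Brownian motion reflected at two barriers, where the barriers, the drift and the (positive) variance are functions of a hidden finite irreducible Markov chain, and we ask which of these models have the same stationary distribution of the content. We assume that the barriers are all distinct, or that the lower barrier is fixed and the upper ones are distinct. For all such barriers, all drifts and variances, and almost every generator, we give the complete answer. The distribution determines the number of states and the barriers. Relative to the variances, it also determines the drifts and the transition rates between states whose intervals overlap. Of the remaining rates it retains only the total flow into each state from above and from below. The indistinguishable models thus form a family of explicit dimension, which reduces to changes of the time unit exactly when at most one pair of intervals is disjoint. This holds even if only the barriers are modulated. Within the class of fluid queues with unmodulated Brownian input whose buffer shrinks one level at a time, uniqueness up to the time unit holds for every irreducible generator.
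\end{abstract}
\maketitle

\section{Introduction}

A storage system whose buffer size and allowed backlog react to a random environment can be modeled by a Brownian motion reflected at two Markov-modulated barriers. D'Auria and Kella \cite{DK} introduced this model and showed how to compute its stationary distribution. They cut the range of the content at the barriers, solve a linear system on each piece, and join the solutions. We study the opposite direction. An observer knows the stationary distribution of the content, but sees neither the environment nor the order in which the levels are visited. What can this observer learn about the environment?

Earlier work suggests that the answer is very little. With fixed barriers the stationary distribution is of matrix-exponential form \cite{Asm,Iva}. For an environment with $N$ states it involves $O(N)$ parameters, against $N(N-1)$ transition rates. The same loss is familiar for phase-type distributions \cite{OC}, and a hidden chain may fail to be identifiable even from the law of an entire observed path \cite{Ryd,RLW}. Among recent related results, \cite{VS} recovers fixed barriers from a sampled path of a reflected Brownian motion, and \cite{CBB} examines the identifiability of velocity-jump processes from trajectories and from particle densities. We know of no work on the inverse problem for modulated barriers.

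Modulating the barriers changes the picture, because the states enter the equations one at a time as the level decreases. We assume positive variances, and barriers that are distinct apart from a possibly common lower one. For almost every generator we then find all models of this kind with the same distribution. The answer depends on which pairs of intervals between the barriers overlap, and the only ambiguity besides the time unit is a rerouting of the transitions between disjoint intervals.

The proof works downwards from the highest barrier, in the spirit of layer peeling in inverse scattering \cite{BK}, and uses the notion of minimality of a linear system \cite{Kal}. The exponents in the density are not enough. For unmodulated input they give only the spectra of principal submatrices of the generator, and the spectra of nested submatrices leave a matrix far from determined \cite{PS}. We therefore also use the numerator of a Laplace transform, which factors into one polynomial carrying the rates into the new state and another carrying the rates out of it. For unmodulated input one row of the generator escapes this argument. We recover it by adapting a classical method of Hurwitz and P\'olya \cite{Pol} for locating zeros of entire functions.

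Section~\ref{sec:model} sets up the model. Section~\ref{sec:stat} states the classification and proves it except in one case, in which the input is not modulated. Section~\ref{sec:fluid} settles that case and gives a class of fluid queues for which no generator has to be excluded. All results concern the exact distribution; we do not discuss estimation from samples.

\section{Model}\label{sec:model}

Let $J$ be an irreducible Markov chain on $E=\{1,\dots,N\}$, $N\ge2$, with generator $Q=(q_{ij})$ and stationary row vector $\pi$. Let $W$ be an independent Wiener process. Each state has a drift $\mu(i)$, a diffusion coefficient $\sigma(i)>0$ and barriers $a(i)<b(i)$. As in \cite{DK}, the content is
\[
Z(t)=Z(0)+\int_0^t\sigma(J(s))\,dW(s)+\int_0^t\mu(J(s))\,ds+L(t)-U(t),
\]
where the regulators $L$ and $U$ keep $Z(t)$ in $[a(J(t)),b(J(t))]$. When $J$ enters $i$, the content moves to the nearest point of $[a(i),b(i)]$. Let $(Z^*,J^*)$ have the stationary distribution of $(Z,J)$. By the \emph{law} of a model we mean the distribution of $Z^*$ alone.

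A model is \emph{admissible} if $b(1)<\dots<b(N)$ and one of the following holds:
\begin{itemize}
\item[(D)] the $2N$ barriers are distinct;
\item[(F)] $a(1)=\dots=a(N)$, as for a fluid queue with modulated buffer.
\end{itemize}
We write $i\prec j$, or $j\succ i$, if $b(i)<a(j)$. Two states, possibly equal, \emph{overlap} if their intervals meet. The input is \emph{unmodulated} if $(\mu(i),\sigma(i))$ does not depend on $i$. Quantities that belong to a second model carry a tilde.

Multiplying $(Q,\mu,\sigma^2)$ by a positive constant only changes the unit of time. We therefore use the parameters
\[
\theta_i=\frac{2\mu(i)}{\sigma^2(i)},\qquad k_{ij}=\frac{2q_{ij}}{\sigma^2(j)},\qquad \Theta=\diag[\theta_i],\qquad K=(k_{ij}).
\]
We have $\pi K=0$, and $K$ is conjugate to an irreducible generator by a positive diagonal matrix. Conversely, let $K$ be irreducible, with nonnegative off-diagonal entries and a positive left null vector. By the Perron--Frobenius theorem its right kernel is spanned by a positive vector. Taking this vector as $\sigma^2$ shows that $(a,b,\Theta,K)$ comes from a model, which is unique up to the unit of time.

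Put $\Pi_i(z)=\Pr\{Z^*\le z,J^*=i\}$ and $u_i=\pi_i-\Pi_i$. Theorem~1 of \cite{DK}, written in these parameters, states that
\begin{equation}\label{eq:bvp}
\begin{gathered}
u_i''-\theta_iu_i'+\sum_{j\in E}u_jk_{ji}=0\quad\text{on }[a(i),b(i)],\\
u_i=\pi_i\ \text{ on }(-\infty,a(i)],\qquad u_i=0\ \text{ on }[b(i),\infty).
\end{gathered}
\end{equation}
The $\Pi_i$ satisfy the same differential equations. Solutions are understood to be continuous, so that $u_i$ is $C^2$ on $[a(i),b(i)]$. We set $f_i=-u_i'$ on this closed interval and $f_i=0$ outside it. The density of $Z^*$ is $f=\sum_if_i$.

\begin{lemma}\label{lem:bvp}
Fix $a,b,\mu,\sigma$. For every generator with a unique stationary vector, (\ref{eq:bvp}) has exactly one solution. Near such a generator the values $u_i(z),u_i'(z),u_i''(z)$, $z\in[a(i),b(i)]$, are analytic functions of the off-diagonal rates. If $Q$ is irreducible, then $f_i>0$ on $[a(i),b(i)]$.
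\end{lemma}

\begin{proof}
Let $v$ be the difference of two solutions. Multiply the $i$th equation by $\frac12\sigma^2(i)\,\sgn\, v_i$, integrate, and sum over $i$. On a component $(\alpha,\beta)$ of $\{v_i\ne0\}$ the derivative terms contribute $-\frac12\sigma^2(i)(|v_i'(\alpha)|+|v_i'(\beta)|)$. The remaining integrand satisfies
\[
\sum_{i,j}v_jq_{ji}\,\sgn\, v_i\le\sum_j|v_j|\sum_iq_{ji}=0.
\]
So $v_i'$ vanishes at the ends of all components, and hence $v_i'(b(i))=0$. Solving initial value problems downwards from the highest barrier gives $v=0$.

Inverting $d^2/dz^2-\theta_i\,d/dz$ with Dirichlet conditions turns (\ref{eq:bvp}) into an equation $u=g+\mathcal Ku$ in $C([\min a,\max b])^N$. Here $g$ is linear in $\pi$, and $\mathcal K$ is compact and linear in $Q$. By the Fredholm alternative $I-\mathcal K$ is invertible. This gives existence, and also analyticity, since $\pi$ is analytic in $Q$.

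Finally, condition on the last transition of $J$. The distribution of $Z^*$ on $\{J^*=i\}$ is then the image of a nonzero measure under the $|q_{ii}|$-resolvent of a Brownian motion reflected in $[a(i),b(i)]$. This resolvent has a continuous and strictly positive kernel. \qed
\end{proof}

For fixed $a,b,\mu,\sigma$, a property holds for \emph{generic} $Q$ if it holds on the open orthant of positive off-diagonal rates, outside the zero set of a real-analytic function that is not identically zero. It then holds on an open set of full Lebesgue measure. Finitely many generic properties hold simultaneously for generic $Q$.

\section{Models with the same stationary distribution}\label{sec:stat}

\begin{theorem}\label{thm:main}
Fix admissible barriers and any $\mu$ and $\sigma>0$. For generic $Q$ the following holds. A second admissible model, with any number of states and any parameters, has the same law if and only if
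\begin{itemize}
\item[(i)] $\tilde N=N$, $\tilde a=a$, $\tilde b=b$, $\tilde\Theta=\Theta$ and $\tilde\pi=\pi$;
\item[(ii)] $\tilde k_{ij}=k_{ij}$ whenever $i$ and $j$ overlap;
\item[(iii)] $\sum_{j\succ i}\pi_j\tilde k_{ji}=\sum_{j\succ i}\pi_jk_{ji}$ and $\sum_{j\prec i}\pi_j\tilde k_{ji}=\sum_{j\prec i}\pi_jk_{ji}$ for all $i$.
\end{itemize}
\end{theorem}

Sufficiency holds for every $Q$. Indeed, on $[a(i),b(i)]$ we have $u_j=\pi_j$ for $j\succ i$ and $u_j=0$ for $j\prec i$, so under (i)--(iii) the two models have the same problem (\ref{eq:bvp}). Before proving necessity we record a consequence.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $n_i^+$ and $n_i^-$ count the states $j\succ i$ and $j\prec i$. For generic $Q$, the admissible models with the same law are parametrized, up to the unit of time, by the irreducible matrices in a product of simplices of dimension
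\[
\sum_{i\in E}\big(\max\{n_i^+-1,0\}+\max\{n_i^--1,0\}\big).
\]
All interior points of this product are irreducible. The law determines $(N,Q,\mu,\sigma,a,b)$ up to the unit of time if and only if at most one pair of the intervals $[a(i),b(i)]$ is disjoint. In particular it does so in case (F).
\end{corollary}

\begin{proof}
The free entries of $\tilde K$ form the vectors $(\pi_j\tilde k_{ji})_{j\succ i}$ and $(\pi_j\tilde k_{ji})_{j\prec i}$. Each nonempty one ranges over the nonnegative vectors with a given positive sum. Every choice satisfies $\pi\tilde K=0$, so it defines a model when $\tilde K$ is irreducible. At interior points all off-diagonal entries are positive.

With at most one disjoint pair, all $n_i^\pm\le1$. Suppose instead that $i\prec j$ and $i'\prec j'$ are different pairs, with $b(i)\le b(i')$. Then $i\prec j'$. Hence $n_i^+\ge2$ if $j\ne j'$, and $n_j^-\ge2$ if $j=j'$. \qed
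\end{proof}

\subsection{Recovering the layers}

By Lemma~\ref{lem:bvp}, the density $f$ jumps down exactly at the upper barriers and up exactly at the lower ones. Two admissible models with the same law thus have the same $N$, the same $b$, and the same set of lower barriers. In case (D) it is not yet clear to which state each lower barrier belongs.

We call an interval between consecutive barriers a \emph{layer}. A state is \emph{active} on a layer if its interval contains the layer, and the layer is \emph{full} if all states are active. There is at most one full layer, and its upper end is $b(1)$.

Consider a layer with upper end $l$ and active set $F\neq\emptyset$. Differentiating (\ref{eq:bvp}) shows that the row vector $v(x)=(f_i(l-x))_{i\in F}$ solves
\begin{equation}\label{eq:layer}
v''+v'\Theta_F+vK_F=0,
\end{equation}
where the subscript denotes a principal submatrix. Extend $v$ to all $x$ as a solution of (\ref{eq:layer}). With $\one$ a column of ones, put
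\[
P(\lambda)=\lambda^2I+\lambda\Theta_F+K_F,\qquad\chi=\det P,\qquad R(\lambda)=\int_0^\infty e^{-\lambda x}v(x)\one\,dx .
\]
The function $R$ is rational. It is determined by the law, since $v\one$ is the analytic continuation of $f(l-x)$ from the layer. The product $R\chi$ is a polynomial. On a full layer even $R\chi/\lambda$ is a polynomial, because there $\chi(0)=\det K=0$, and $v$ is the derivative of $u(l-x)$, which itself solves (\ref{eq:layer}).

Now we cross an upper barrier $b(k)$. Let $F$, $P$, $\chi$ refer to the layer above it and put $m=|F|$. If $m=0$, then $\chi=1$ and all terms indexed by $F$ are absent. Let $F_+=F\cup\{k\}$, $\chi_+$, $R_+$ refer to the layer below, and write
\[
K_{F_+}=\begin{pmatrix}k_{kk}&r\\ c&K_F\end{pmatrix},\qquad p_i(\lambda)=\lambda^2+\theta_i\lambda+k_{ii}.
\]
Continue $(f_j(b(k)-x))_{j\in F}$ from small negative $x$ as a solution of (\ref{eq:layer}), and let $y(\lambda)$ be its Laplace transform. Set
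\begin{equation}\label{eq:st}
s=f_k(b(k))>0,\qquad t=\theta_ks-f_k'(b(k))=-\sum_{j}u_j(b(k))k_{jk},
\end{equation}
where the last equality is (\ref{eq:bvp}). The $f_j$, $j\in F$, are $C^1$ at $b(k)$. So the transform $(\hat v_k,\hat v_F)$ of the solution on the lower layer satisfies
\[
\hat v_kp_k+\hat v_Fc=s\lambda+t,\qquad \hat v_kr+\hat v_FP=yP.
\]
Solving these equations gives
\begin{equation}\label{eq:factor}
R_+=y\one+\frac{AB}{\chi\chi_+},
\end{equation}
where
\begin{equation}\label{eq:AB}
A=\chi\,(s\lambda+t-yc),\qquad B=\chi\,(1-rP^{-1}\one),\qquad \chi_+=\chi\,(p_k-rP^{-1}c).
\end{equation}
Here $A$ is a polynomial of degree $2m+1$ with leading coefficient $s$, and $B$ is monic of degree $2m$. Since $P^{-1}=O(\lambda^{-2})$, the zeros of $B$ have the same sum as those of $\chi$, whatever $r$ is. This will allow us to separate $A$ from $B$.

We use three conditions, in which zeros are counted with multiplicity.
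\begin{itemize}
\item[(C1)] On a layer with $F\ne\emptyset$: the denominator of $R$ in lowest terms is $\chi$, or $\chi/\lambda$ if the layer is full.
\item[(C2)] At an upper barrier: for no $n\ge1$ do $n$ zeros of $A$ have the same sum as $n$ zeros of $B$.
\item[(C3)] At a lower barrier $a(k)$, in case (D): $f_j(a(k))\ne f_k(a(k))$ for all $j\ne k$.
\end{itemize}

\begin{lemma}\label{lem:min}
If (C1) holds on the layer above $b(k)$, then the linear maps $r\mapsto rP^{-1}\one$ and $c\mapsto yc$ are injective.
\end{lemma}

\begin{proof}
This layer is not full, so by (C1) the function $v\one$ and its derivatives span a space of dimension $2m$. This is the dimension of the solution space of (\ref{eq:layer}). Therefore $v$ and its derivatives span the solution space, and $g\mapsto g\one$ is injective on it.

Now $rP^{-1}$ is the transform of the solution with $g(0)=0$ and $g'(0)=r$. Hence $rP^{-1}\one\equiv0$ forces $r=0$. If $yc\equiv0$, then $vc\equiv0$, so $gc\equiv0$ for every solution $g$, and $c=0$. \qed
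\end{proof}

We say that two admissible models with the same law \emph{agree} on a layer if on its interior they have the same densities $f_i$, hence the same active set $F$, and if $\tilde\Theta_F=\Theta_F$ and $\tilde K_F=K_F$.

\begin{lemma}\label{lem:peel}
Suppose that two admissible models with the same law agree on all layers above a barrier $l>\min a$. Assume that the first model satisfies (C3) at $l$ if $l$ is a lower barrier. If $l$ is an upper barrier, assume that it satisfies (C2) at $l$ and (C1) on the adjacent layers with active states. Then the models agree on the layer below $l$.
\end{lemma}

\begin{proof}
Let $l=a(k)$; we are then in case (D). Exactly one state $j$ has $\tilde a(j)=l$. The jump of $f$ at $l$ equals both $f_k(l)$ and $\tilde f_j(l)=f_j(l)$, so $j=k$ by (C3). Below $l$ the remaining densities solve the same system with the same initial data.

Let $l=b(k)$. The models share $P$, $y$ and $R_+$. By (C1) they share $\chi_+$, as $\tilde\chi_+$ is monic of the same degree. Thus (\ref{eq:factor}) gives $\tilde A\tilde B=AB$. The zeros of $\tilde B$ are therefore obtained from those of $B$ by replacing $n\ge0$ of them with $n$ zeros of $A$. The zeros of $B$ and of $\tilde B$ have the same sum, so (C2) forces $n=0$. Hence $\tilde B=B$ and $\tilde A=A$.

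Since $y\to0$ at infinity, $A$ determines $s$, $t$ and $yc$. Lemma~\ref{lem:min} gives $\tilde r=r$ and $\tilde c=c$, and then $\tilde p_k=p_k$ by (\ref{eq:AB}). The systems and the initial data on the lower layer coincide. \qed
\end{proof}

\subsection{The conditions are generic}

\begin{lemma}\label{lem:gen}
Fix admissible barriers and any $\mu$ and $\sigma>0$. For generic $Q$, conditions (C2) and (C3) hold at all barriers to which they apply, and (C1) holds on all layers with $\emptyset\ne F\ne E$. If the input is modulated, then for generic $Q$ (C1) also holds on a full layer.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bvp}, each condition says that an analytic function of $Q$ does not vanish. For (C1) it is a resultant. For (C2) it is the product of all differences of the sums in question. This product is symmetric in the zeros of $A$ and in those of $B$, so it is a polynomial in the coefficients of $A/s$ and $B$. It suffices to find, for each condition separately, one generator that satisfies it. By continuity, any irreducible generator may be used, and for (C3) any generator with a unique stationary vector.

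For (C3), let $k$ be absorbing and let all other states lead to $k$. Then $f_k(a(k))>0$ and $f_j=0$ for $j\ne k$.

For the other conditions we use \emph{stars}, whose transitions are exactly those to and from a center $o$. For $j\ne o$ the numbers $\gamma_j=-k_{jj}>0$ and $k_{oj}>0$ are free. Let $\lambda_j^+>0>\lambda_j^-$ be the zeros of $p_j=\lambda^2+\theta_j\lambda-\gamma_j$. We always choose the $\gamma_j$ so that all these zeros are distinct.

\medskip\noindent\emph{Step 1: (C1) on a layer that is not full.}
Take a center that is not active on the layer. If its interval lies below the layer, then for $j\in F$ the function $u_j$ solves $g''-\theta_jg'-\gamma_jg=0$ on the layer and up to $z_j:=b(j)$, where it vanishes. If it lies above, $\Pi_j$ solves this equation on the layer and down to $z_j:=a(j)$, where it vanishes. In both cases, with $d_j=z_j-l$, the transform of the continuation of $f_j(l-x)$ is
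\begin{equation}\label{eq:star}
C_j\left(\frac{\lambda_j^+e^{\lambda_j^+d_j}}{\lambda-\lambda_j^+}-\frac{\lambda_j^-e^{\lambda_j^-d_j}}{\lambda-\lambda_j^-}\right),\qquad C_j>0 .
\end{equation}
So every zero of $\chi=\prod_{j\in F}p_j$ is a pole of $R$.

\medskip\noindent\emph{Step 2: (C2) at $b(k)$ when $F_+\ne E$.}
We may assume $m\ge1$. Take a center $o\notin F_+$. Then $r=0$ and $c=0$, so $B=\chi$ and $A=s(\lambda-\lambda_0)\chi$ with $\lambda_0=-t/s$. For $j\in F$, the function $y_j$ is (\ref{eq:star}) with $l=b(k)$. As $d_j\ne0$, we have $y_j(0)\ne0$.

Choose $\gamma_j$, $j\in F$, so that no sum of $n\ge0$ zeros of $\chi$ equals a sum of $n+1$ zeros. This is possible because in any such relation some $\lambda_j^+$ and $\lambda_j^-=-\theta_j-\lambda_j^+$ have different coefficients.

By (\ref{eq:st}), $\lambda_0=0$ if the center lies below, and $\lambda_0=\gamma_k\Pi_k(b(k))/\Pi_k'(b(k))$ if it lies above. In the latter case $\Pi_k$ is a multiple of the solution of the scalar equation of Step~1 with $g(a(k))=0$ and $g'(a(k))=1$, so $\lambda_0\to0$ as $\gamma_k\to0$. The functions $y_j/C_j$ do not depend on $\gamma_k$. Take $\gamma_k$ so small that all $y_j(\lambda_0)$ are finite and nonzero, and that $\lambda_0$ plus a sum of $n$ zeros of $\chi$ is never a sum of $n+1$ zeros.

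Now divert a small part of each rate $q_{jo}$, $j\in F$, to $q_{jk}$. This makes $c$ a small positive vector. It leaves $P$, $B=\chi$ and the form (\ref{eq:star}) of $y_j$ unchanged. By continuity, (C2) is not violated by collections of zeros of $A$ that include the zero near $\lambda_0$. The other zeros of $A$ are
\[
\lambda_j^\pm+\frac{c_j\,\mathrm{Res}(y_j,\lambda_j^\pm)}{s(\lambda_j^\pm-\lambda_0)}+O(|c|^2),
\]
with $y_j,s,\lambda_0$ evaluated at $c=0$. For each $j$ both first order terms are nonzero, and so is their sum $-c_jy_j(\lambda_0)/s$. The sum of any nonempty collection of these zeros therefore moves, to first order, by a nonzero linear form in $c$. Choose a positive direction on which none of these finitely many forms vanishes. For small $c\ne0$ in this direction, all such sums avoid the fixed finite set of sums of zeros of $B$.

\medskip\noindent\emph{Step 3: (C2) at $b(1)$ when the layer below is full.}
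Take the center $1$ and let $r=(k_{1j})_{j\ge2}$ be small. With $\tau_j=\sigma^2(j)/\sigma^2(1)$ we have $c_j=\tau_j\gamma_j$ and $k_{11}=-\sum_j\tau_jr_j$. At $r=0$ state $1$ is absorbing; let $u^0$ and $s^0>0$ be the corresponding values of $u_1$ and $s$. Since $\pi_j=\pi_1r_j/\gamma_j$, we have $u_j=r_jg_j+O(|r|^2)$, where
\[
g_j''-\theta_jg_j'-\gamma_jg_j=-u^0,\qquad g_j(a(j))=1/\gamma_j,\qquad g_j(b(j))=0 .
\]
Put $\eta_j=-g_j'(b(j))/s^0$. By variation of constants $\eta_j$ is a meromorphic function of $\gamma_j\in\mathbb C$. It is positive for $\gamma_j>0$, by the maximum principle and Hopf's lemma.

Let $d_j=b(j)-b(1)>0$, $\Delta_j=\lambda_j^+-\lambda_j^-$ and $p^0=\lambda^2+\theta_1\lambda$. On $[b(1),b(j)]$,
\[
u_j(z)=\frac{f_j(b(j))}{\Delta_j}\left(e^{\lambda_j^+(b(j)-z)}-e^{\lambda_j^-(b(j)-z)}\right).
\]
As $t=-\sum_jc_ju_j(b(1))$, formulas (\ref{eq:AB}) become
\begin{gather*}
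\frac A\lambda=\chi\Bigg(s-\sum_{j\ge2}\frac{c_jf_j(b(j))}{\Delta_j}\bigg[\frac{e^{\lambda_j^+d_j}}{\lambda-\lambda_j^+}-\frac{e^{\lambda_j^-d_j}}{\lambda-\lambda_j^-}\bigg]\Bigg),\\
B=\chi\Big(1-\sum_{j\ge2}\frac{r_j}{p_j}\Big),\qquad \chi_+=\chi\Big(p^0+k_{11}-\sum_{j\ge2}\frac{r_jc_j}{p_j}\Big).
\end{gather*}
Choose the $\gamma_j$ with $p^0(\lambda_j^\pm)\ne0$. Each of these three polynomials then has a simple zero
\begin{equation}\label{eq:shift}
\lambda_j^\pm\pm\frac{r_j}{\Delta_j}\,\xi+O(|r|^2),
\end{equation}
where $\xi=\xi_j^\pm:=c_j\eta_je^{\lambda_j^\pm d_j}$ for $A/\lambda$, $\xi=1$ for $B$, and $\xi=c_j/p^0(\lambda_j^\pm)$ for $\chi_+$. Note that $\xi_j^+>\xi_j^->0$.

We claim that, for all but countably many $\gamma_j$,
\begin{equation}\label{eq:nonres}
\xi_j^\pm\ne1,\qquad\xi_j^+-\xi_j^-\ne1,\qquad\xi_j^\pm\,p^0(\lambda_j^\pm)\ne c_j .
\end{equation}
All terms are meromorphic functions of $\lambda_j^+\in\mathbb C$. The substitution $\lambda_j^+\mapsto-\theta_j-\lambda_j^+$ fixes $\gamma_j,c_j,\eta_j$ and exchanges the superscripts. If equality held identically in one of the relations (\ref{eq:nonres}), it would also hold after this substitution. This would give, respectively,
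\[
\xi_j^+=\xi_j^-,\qquad 1=-1,\qquad e^{\lambda_j^+d_j}p^0(\lambda_j^+)=e^{\lambda_j^-d_j}p^0(\lambda_j^-).
\]
The first two are false, and the third fails as $\gamma_j\to\infty$. This proves the claim. Fix $\gamma_j$ satisfying (\ref{eq:nonres}).

For small $r$, the zero $0$ of $A$ is not a zero of $B$. Any other nonempty collection of zeros of $A$ contains a zero near $\lambda_j^+$ or $\lambda_j^-$ for some $j$. Subtract from its sum any sum of zeros of $B$. In the difference, the coefficient of $r_j/\Delta_j$ is an element of $\{\xi_j^+,-\xi_j^-,\xi_j^+-\xi_j^-\}$ minus an element of $\{0,1,-1\}$, so it is nonzero. Hence (C2) holds for $r=\varepsilon r^0$, with a suitable positive vector $r^0$ and all small $\varepsilon>0$.

\medskip\noindent\emph{Step 4: (C1) on the full layer for modulated input.}
Keep the generators of Step~3. By (\ref{eq:factor}) it suffices to show that $\chi_+$ is coprime to $\chi$, $A/\lambda$ and $B$. Two zeros of $\chi_+$ are near those of $p^0$, and the others are given by (\ref{eq:shift}). By (\ref{eq:nonres}), $\chi_+$ is coprime to $\chi$ and $A/\lambda$ for small $\varepsilon>0$. Next,
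\[
\chi_+-p^0B=\varepsilon\chi\sum_{j\ge2}r_j^0\,\frac{p^0-\tau_j(\lambda^2+\theta_j\lambda)}{p_j}=:\varepsilon D,
\]
where the polynomial $D$ does not depend on $\varepsilon$. Some $j$ has $(\mu(j),\sigma(j))\ne(\mu(1),\sigma(1))$. Its numerator is a nonzero polynomial of degree at most two that vanishes at $0$, so it is not divisible by $p_j$. Thus $D\ne0$.

A common zero of $\chi_+$ and $B$ is one of the finitely many zeros of $D$, and is not a zero of $\chi$. At such a point $B=\chi(1-\varepsilon\sum_j r_j^0/p_j)$ vanishes for at most one $\varepsilon$. So $\chi_+$ and $B$ are coprime for small $\varepsilon>0$. \qed
\end{proof}

Suppose that the input is modulated or that there is no full layer, and let $Q$ be generic. By Lemmas~\ref{lem:peel} and~\ref{lem:gen}, every admissible model with the same law agrees with ours on all layers. This gives (i). It also gives (ii), since overlapping states are active on a common layer. The first equality in (iii) now follows from (\ref{eq:bvp}), and the second from $\pi\tilde K=\pi K=0$. It remains to prove Theorem~\ref{thm:main} for unmodulated input with a full layer.

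\section{Fluid queues with unmodulated input}\label{sec:fluid}

In this section the first model has unmodulated input, so $\Theta=\theta I$ and $K\one=0$. We write $\zeta=\lambda^2+\theta\lambda$.

\subsection{The layer on which all states are active}

On a full layer, summing (\ref{eq:bvp}) over $i$ gives $f(z)=Ce^{\theta z}$ with $C>0$. Condition (C1) therefore fails there for every $Q$. We first recover all of $K$ except one row.

\begin{lemma}\label{lem:col}
Assume that there is a full layer, that (C1) holds on the layer above $b(1)$, and that (C2) holds at $b(1)$. If an admissible model with the same law agrees with the first on all layers above $b(1)$, then $\tilde\Theta=\theta I$, and $\tilde K-K$ vanishes outside its first row.
\end{lemma}

\begin{proof}
Use (\ref{eq:factor}) with $k=1$. The function $R_+$ has a pole at $-\theta$ and $R_+\tilde\chi_+/\lambda$ is a polynomial, so $\zeta$ divides
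\[
\tilde\chi_+=(\tilde\theta_1-\theta)\lambda\chi+\det(\zeta I+\tilde K).
\]
It also divides the last term, as $\det\tilde K=0$. It is coprime to $\chi=\det(\zeta I+K_F)$, as $\det K_F\ne0$. Hence $\zeta$ divides $(\tilde\theta_1-\theta)\lambda$, and $\tilde\theta_1=\theta$.

From $c=-K_F\one$ and $k_{11}=-r\one$ we get $\chi_+=\zeta B$. So (\ref{eq:factor}) gives $A/\tilde A=\zeta\tilde B/\tilde\chi_+$. The right side is a rational function of $\zeta$ that tends to $1$ at infinity. Write it as $D_1(\zeta)/D_2(\zeta)$, with $D_1,D_2$ coprime, monic and of equal degree. Then $D_1(\zeta)$ divides $A$. If $D_1$ were not constant, $A$ would have two zeros with sum $-\theta$. So does $B$, which is a nonconstant polynomial in $\zeta$, and this contradicts (C2). Thus $\tilde A=A$, and $\tilde c=c$ by Lemma~\ref{lem:min}. \qed
\end{proof}

The first row does not affect the shape of $f$ on the full layer, and we recover it from the conditions at the lower end of that layer. We need the following variant of the partial fraction argument of Hurwitz and P\'olya \cite{Pol}. From now on $\omega^2=\lambda-\theta^2/4$.

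\begin{lemma}\label{lem:zero}
Let $\ell>0$, $\nu_0=0$ and $\nu_n=\theta^2/4+(n\pi/\ell)^2$ for $n\ge1$. Let $H$ be entire, with $(-1)^nH(\nu_n)>0$ for all $n\ge0$. Assume that $H(\lambda)=O(e^{\ell|\mathrm{Im}\,\omega|})$ on the circles $\ell|\omega|=(n+\frac14)\pi$. Then $H$ has no zero with $\mathrm{Re}\,\lambda\le0$.
\end{lemma}

\begin{proof}
The entire function $G(\lambda)=-\lambda\sin(\ell\omega)/\omega$ has the simple zeros $\nu_n$ and no others, and $G'(\nu_n)$ has the sign $(-1)^{n+1}$. On the circles, both $|\sin\ell\omega|$ and $|\cos\ell\omega|$ exceed a fixed positive multiple of $e^{\ell|\mathrm{Im}\,\omega|}$. So $H/G\to0$ uniformly there, and the residue theorem gives
\[
\frac{H(\lambda)}{G(\lambda)}=\sum_{n\ge0}\frac{\beta_n}{\nu_n-\lambda},\qquad\beta_n=-\frac{H(\nu_n)}{G'(\nu_n)}>0 .
\]
The sum has positive real part if $\mathrm{Re}\,\lambda\le0$ and $\lambda\ne0$. Also $H(0)>0$. \qed
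\end{proof}

The next lemma needs no genericity.

\begin{lemma}\label{lem:row}
Consider two admissible models with the same barriers and with $\Theta=\tilde\Theta=\theta I$. Assume that $[\alpha,\beta]:=[a(1),b(1)]$ is a full layer and that $\tilde K-K$ vanishes outside its first row. Assume that $\tilde f_i=f_i$ on $[\beta,\infty)$ for all $i$, and in case (D) also on $(-\infty,\alpha]$. Then $\tilde K=K$.
\end{lemma}

\begin{proof}
Let $\rho$ be the first row of $\tilde K-K$ and put $w=\beta-\alpha$. The function
\[
\psi(z,\lambda)=e^{-\theta(z-\alpha)/2}\,\frac{\sin(\omega(z-\alpha))}{\omega}
\]
is entire in $\lambda$. It solves $\psi''+\theta\psi'+\lambda\psi=0$ with $\psi(\alpha)=0$ and $\psi'(\alpha)=1$. For a square matrix $\Lambda$ put $\Psi=\psi(\cdot,\Lambda)$. Integration by parts gives, for any $C^2$ row vector $g$,
\begin{equation}\label{eq:green}
\int_\alpha^\beta(g''-\theta g'+g\Lambda)\Psi\,dz=g(\alpha)+g'(\beta)\Psi(\beta)-g(\beta)\big(\Psi'(\beta)+\theta\Psi(\beta)\big).
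\end{equation}

Take $g=\tilde u-u$ and $\Lambda=K$. Then $g''-\theta g'+gK=-\tilde u_1\rho$ and $g(\beta)=g'(\beta)=0$. In both cases (D) and (F) we have $\tilde\Pi(\alpha)=\Pi(\alpha)$, so $g(\alpha)=\tilde\pi-\pi$ and $g(\alpha)K=-\tilde\pi_1\rho$. Multiplying (\ref{eq:green}) by $K$ on the right yields
\begin{equation}\label{eq:rho}
\rho\,h(K)=0,\qquad h(\lambda):=\tilde\pi_1-\lambda\int_\alpha^\beta\tilde u_1\psi\,dz=\int_\alpha^\beta\tilde f_1\,(\psi'+\theta\psi)\,dz .
\end{equation}
The two expressions show that $h(0)>0$ and $h(\lambda)=O(e^{w|\mathrm{Im}\,\omega|})$.

Next take $g=\tilde u$ and $\Lambda=\lambda_nI$, where $\lambda_n=\theta^2/4+(n\pi/w)^2$ and $n\ge1$. Now $\psi(\beta)=0$ and $\psi'(\beta)=(-1)^ne^{-\theta w/2}$, so
\[
\Big(\int_\alpha^\beta\tilde u\psi\,dz\Big)(\lambda_nI-\tilde K)=\tilde\pi-\tilde\Pi(\alpha)-(-1)^ne^{-\theta w/2}\,\tilde u(\beta).
\]
Let $x_n$ be the first column of $\lambda_n(\lambda_nI-\tilde K)^{-1}$. Its entries are positive, and $\tilde\pi x_n=\tilde\pi_1$. Therefore
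\[
h(\lambda_n)=X_n+(-1)^ne^{-\theta w/2}Y_n,\qquad X_n=\tilde\Pi(\alpha)x_n\ge0,\qquad Y_n=\tilde u(\beta)x_n>0 .
\]

In case (F), $X_n=0$, and Lemma~\ref{lem:zero} applies to $h$ with $\ell=w$. The eigenvalues of $K$ have nonpositive real parts. So $h(K)$ is invertible, and $\rho=0$ by (\ref{eq:rho}).

In case (D), apply the same argument also after the reflection $z\mapsto-z$, which exchanges $u$ and $\Pi$ and changes the sign of $\theta$. We obtain an entire function $h^*$ with the same growth bound, such that
\[
\rho\,h^*(K)=0,\qquad h^*(0)>0,\qquad h^*(\lambda_n)=Y_n+(-1)^ne^{\theta w/2}X_n .
\]
The function $h_0=e^{\theta w/2}h+h^*$ vanishes at $\lambda_n$ for odd $n$, and is positive at $0$ and at $\lambda_n$ for even $n$. Hence $H=h_0/\cos(w\omega/2)$ is entire. It satisfies the hypotheses of Lemma~\ref{lem:zero} with $\ell=w/2$, by the lower bound on the cosine noted in that proof. Thus $h_0$ has no zero with $\mathrm{Re}\,\lambda\le0$, and $\rho\,h_0(K)=0$ gives $\rho=0$. \qed
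\end{proof}

\begin{proofend}
Let the input be unmodulated, with a full layer and generic $Q$, and take a second admissible model with the same law. By Lemmas~\ref{lem:peel}, \ref{lem:gen} and~\ref{lem:col}, $\tilde\Theta=\theta I$ and the matrices $K,\tilde K$ can differ only in the first row. Also $\tilde f_i=f_i$ on $[b(1),\infty)$ for all $i$, since $f_1(b(1))$ is the size of the jump of $f$ at $b(1)$. It suffices to show that $\tilde a=a$ and $\tilde K=K$. In case (F) this follows from Lemma~\ref{lem:row}.

In case (D), let $i^*$ be the state with the highest lower barrier, and define a permutation $\varphi$ by $\tilde a(\varphi(i))=a(i)$. We may assume that $Q$ is also generic for the reflected model, and that the $N^2$ entries of $K$ are distinct. The same lemmas, applied after reflection, give $\tilde f_{\varphi(i)}=f_i$ on $(-\infty,a(i^*)]$ for all $i$, and
\begin{equation}\label{eq:match}
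\tilde k_{\varphi(i)\varphi(j)}=k_{ij}\qquad(i\ne i^*,\ j\in E).
\end{equation}
If some $i\ne i^*$ has $\varphi(i)\ne1$, then $k_{\varphi(i)\varphi(j)}=k_{ij}$ for all $j$, so $\varphi$ is the identity.

Otherwise $N=2$, $i^*=1$, and $\varphi$ exchanges the two states. Both rows of $\tilde K$ are then determined by $q_{21}$, so $\tilde u_2(b(1))$ is a positive analytic function of $q_{21}$ alone. It must equal $u_2(b(1))=\Pr\{Z^*>b(1)\}$, which tends to $0$ as $q_{12}\to0$. For generic $Q$ this is impossible.

Thus $\varphi$ is the identity and $\tilde a=a$. If $i^*\ne1$, then (\ref{eq:match}) supplies the first row. If $i^*=1$, Lemma~\ref{lem:row} does. \qed
\end{proofend}

\subsection{Buffers that shrink one level at a time}

Theorem~\ref{thm:main} does not cover generators with prescribed zero entries. We now treat a class that contains all birth and death environments, and in particular all environments with two states.

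\begin{theorem}\label{thm:skip}
Consider the admissible models of type (F) with unmodulated input and with $q_{ij}=0$ for $j<i-1$. Two models in this class have the same law if and only if they coincide up to the unit of time.
\end{theorem}

\begin{proof}
We show that within the class the law determines $\theta$ and $K$. The density on the lowest layer gives $\theta$. On the highest layer $R=s\lambda/p_N$, which gives $k_{NN}$.

Let $2\le k<N$, and suppose that the layers above $b(k)$ are known. Put $T=B/\chi_+$. Then $\zeta T=1+O(\lambda^{-2})$, and (\ref{eq:factor}) gives
\[
\zeta(R_+-y\one)=(s\lambda+t-yc)\,\zeta T=s\lambda+t+O(\lambda^{-1}).
\]
So $s$ and $t=-u_{k+1}(b(k))\,k_{k+1,k}$ are known. This determines $c$, whose only nonzero entry is $k_{k+1,k}$, and then $T$. Since $c=-K_F\one$,
\[
1-\zeta T=\frac{k_{kk}+r\one}{p_k-rP^{-1}c}=\frac{-k_{k,k-1}}{\zeta+k_{kk}-r(\zeta I+K_F)^{-1}c}.
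\]
The numerator is nonzero by irreducibility. Expanding the reciprocal at infinity gives $k_{k,k-1}$, $k_{kk}$ and all $rK_F^nc$, $n\ge0$. The matrix $K_F$ has a positive subdiagonal and zeros below it, and $c$ is a positive multiple of the first basis vector. So the vectors $K_F^nc$ span the whole space, and $r$ is determined. The layer below $b(k)$ is now known.

At $k=1$ we again have $c=-K_F\one$, and Lemma~\ref{lem:row} determines the first row. \qed
\end{proof}

\begin{remark}
The exceptional set in Theorem~\ref{thm:main} cannot be removed. Take case (F), unmodulated input and $N\ge3$. Fix the downward rates $q_{ij}=g_j>0$, $i>j$, and leave the upward rates free. On the layer below $b(k)$, the tail $S=\sum_iu_i$ solves
\[
\tfrac12\sigma^2S''-\mu S'=(g_1+\dots+g_{k-1})S .
\]
As $S(a(1))=1$ and $S(b(N))=0$, the law is determined by the jumps of $f$ at $b(2),\dots,b(N)$. These $N-1$ numbers are continuous functions of the $N(N-1)/2>N-1$ upward rates. By invariance of domain, every open set of upward rates contains two different choices with the same law.
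\end{remark}

\begin{remark}
Modulation of the barriers is essential. If all states have the same interval, then $S$ solves a scalar linear equation of order $2N$ with constant coefficients. For fixed $\mu$ and $\sigma$, the law is determined by the coefficients and the initial data, which are $4N$ continuous functions of $Q$. For $N\ge6$ we have $N(N-1)>4N$, so the law does not determine $Q$ on any open set of generators. By Corollary~\ref{cor}, separating the upper barriers, however slightly, makes almost every generator identifiable.
\end{remark}

\end{document}
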